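# Fast approximation schemes for generalized minimum cost flow with no loss in flow value

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized approximation scheme for the generalized minimum cost maximum flow problem with nonnegative costs. With high probability it returns a flow that satisfies every constraint, has exactly the maximum value, and costs at most $1+\epsilon$ times the minimum. Flow-generating cycles are allowed. The scheme uses $m^{2+o(1)}(\log\log M+\log^{O(1)}\epsilon^{-1})$ arithmetic operations, where $m$ is the number of arcs and $M$ is the largest integer in the input. On $n$ nodes, the scheme of Fleischer and Wayne takes $\tilde O(\epsilon^{-2}m^2n(\log\log M+\log\epsilon^{-1}))$ time and gives up an $\epsilon$ fraction of the flow. Our result extends to generalized minimum cost concurrent flow when all commodities have the same source, gains and costs. Without costs, we solve this concurrent flow problem exactly, with high probability, in $m^{2+o(1)}$ operations regardless of $M$.

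## 1. Introduction

In a generalized network, each arc $e$ has a capacity $u(e)$, a cost $c(e)\ge 0$ and a *gain factor* $\gamma(e)>0$. Sending $g(e)\in[0,u(e)]$ units into the arc costs $c(e)g(e)$ and delivers $\gamma(e)g(e)$ units at its head. A source $s$ has unlimited supply, and flow is conserved at every node other than the source and the sinks. A cycle is *flow-generating* if its gains multiply to more than one. We study three problems.

**Generalized minimum cost maximum flow:** *Among the flows that maximize the net inflow at a sink $t$, find a cheapest one.*

**Single-source generalized maximum concurrent flow:** *Given distinct sinks $t_1,\dots,t_k$ and positive demands $d_1,\dots,d_k$, find a flow with net inflow $\lambda d_j$ at each $t_j$, for the largest possible value $\lambda=\lambda^*$.*

**Single-source generalized minimum cost concurrent flow:** *Among the flows that attain $\lambda^*$, find a cheapest one.*

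The third problem contains the other two. We write $C^*$ for its optimal cost.

The approximation schemes of Fleischer and Wayne [7] find a flow of cost at most $C^*$ that delivers a $1-\epsilon$ fraction of the maximum. This is too weak when demands must be met in full, as when every job must be assigned to machines of fixed capacity. It also gives no estimate of $C^*$, because the last $\epsilon$ fraction of the flow can account for all of the cost.

We therefore ask for more. A *full $\epsilon$-approximate solution* is a flow that attains $\lambda^*$ exactly and costs at most $(1+\epsilon)C^*$. Dividing such a flow by $1+\epsilon$ gives the guarantee of [7].

The network is connected and has $n$ nodes and $m$ arcs. All data are ratios of integers at most $M$, where $M\ge4$, and $0<\epsilon\le 1/2$. Running times count arithmetic operations and comparisons; we make no claims about bit complexity. The notation $\tilde O$ hides powers of $\log m$.

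### 1.1. Previous work

Generalized flows go back to Kantorovich [12]. The minimum cost problem can be solved exactly by Vaidya's interior point method [23] or by Wayne's combinatorial algorithm [25], which also yields an approximation scheme. Oldham [15] obtained approximation schemes from fractional packing, and Fleischer and Wayne [7] made them faster.

Daitch and Spielman [5] and Lee and Sidford [13] gave much faster algorithms with additive error. Jiang, Kapralov, Li and Sidford [11] improved the bound to $\tilde O((m+n^{1.5})\log^{O(1)}(M/\delta))$. Their minimum cost flow may violate conservation, and exceed the optimal cost, by $\delta$. The gain of a path can be $M^{-\Theta(n)}$, so a full approximate solution can require $\log\delta^{-1}=\Omega(n\log M)$. The running time then acquires a power of $n\log M$.

Végh [24] gave the first strongly polynomial algorithm for generalized maximum flow. Olver and Végh [16] reduced the time to $O(m^2(m+n\log n)\log m)$ for capacitated networks. Dadush, Koh, Natura, Olver and Végh [3] proved, by an interior point method, that the minimum cost problem is also solvable in strongly polynomial time. For the problems above, we know of no earlier way to obtain a full approximate solution without running an exact algorithm such as these.

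### 1.2. Our contributions

Let $\mathcal T(m)$ be the time needed for an ordinary minimum cost flow problem with $O(m)$ arcs and integer data of $\log^{O(1)}m$ bits. It is $m^{1+o(1)}$ deterministically [2], and $\tilde O(m)$ in expectation by a recent preprint of Wice [26].

Our main result, Theorem 3, finds a full $\epsilon$-approximate solution with high probability in
$$\tilde O\big(m\,\mathcal T(m)\log\log M+m^2\log^{O(1)}\epsilon^{-1}\big)$$
time. Compared with Theorem 8 of [7], the guarantee is stronger, the factor $n$ is replaced by $\mathcal T(m)/m$, and the dependence on $\epsilon^{-1}$ is polylogarithmic. Figure 1 gives the comparison.

| Problem | Guarantee | Time | Source |
|---|---|---|---|
| Minimum cost maximum flow | value within $1-\epsilon$ | $\tilde O(\epsilon^{-2}m^2nJ)$, $\ \tilde O(\epsilon^{-2}m^2J)^\dagger$ | [7] |
| | value within $1-\epsilon$ | $\tilde O(m^2n^2\log\epsilon^{-1})$ | [25], as listed in [7] |
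| | additive errors $\delta$ | $\tilde O((m+n^{1.5})\log^{O(1)}(M/\delta))$ | [11] |
| | exact | $\tilde O(m^{1.5}n^2\log M)$ | [23] |
| | **exact value, cost within $1+\epsilon$** | $m^{2+o(1)}(\log\log M+\log^{O(1)}\epsilon^{-1})$ | Theorem 3 |
| Single-source maximum concurrent flow | value within $1-\epsilon$ | $\tilde O(\epsilon^{-2}m^2n)$, $\ \tilde O(\epsilon^{-2}m^2)^\dagger$ | [7] |
| | exact, one sink only | $\tilde O(m^3)$ | [16] |
| | **exact** | $m^{2+o(1)}$ | Theorem 4 |
| Single-source minimum cost concurrent flow | value within $1-\epsilon$ | $\tilde O(km^2n+\epsilon^{-2}m^2nJ)$ | [7] |
| | **exact value, cost within $1+\epsilon$** | $m^{2+o(1)}(\log\log M+\log^{O(1)}\epsilon^{-1})$ | Theorem 3 |

**Fig. 1.** Running times, with $J=\log\log M+\log\epsilon^{-1}$. A dagger marks bounds for networks without flow-generating cycles. Our algorithms succeed with high probability.

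When additive errors are acceptable, [11] remains faster. We do not treat commodities with different sources.

The algorithm has two parts. Section 3 computes $\lambda^*$ exactly by contracting arcs. It also finds a unit of measurement at each node in which small violations of conservation can be repaired. In these units the flows can still be enormous, so an additive solver does not apply directly. Section 4 shows that the enormous part of a change in flow is an ordinary circulation, whose effect can be summarized by a few variables of moderate size.

Several ingredients come from earlier work.

- Contracting arcs that carry much flow follows Tardos [19] and Orlin [17], and, for generalized flow, Végh [24] and Olver and Végh [16]. Driving such a method with an approximate solver is in the spirit of Dadush, Natura and Végh [4].
- Relabeling and the link with ordinary minimum cost flow go back to Truemper [22]; see also [8, 20].
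- Lemma 1 uses proximity scaling [10] and a lattice argument in the style of Topkis [21].
- Our two searches follow Megiddo [14] and Hassin [9], the latter as in [7].
- Lemma 7 builds an approximate trade-off curve in the sense of Papadimitriou and Yannakakis [18].

## 2. Preliminaries

### 2.1. Supply networks

A *supply network* has gains and nonnegative costs but no capacities. Each node has a supply $b(v)$ of either sign. For a vector $f$ on the arcs, define
$$\mathrm{ex}_f(v)=b(v)+\sum_{e\text{ into }v}\gamma(e)f(e)-\sum_{e\text{ out of }v}f(e).$$
Let $\mathrm{net}_f(v)$ be inflow minus outflow when gains are ignored. A flow $f\ge0$ is *feasible* if $\mathrm{ex}_f\ge0$, and $b$ is *feasible* if such a flow exists. We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

A capacitated network with fixed demands becomes a supply network by a standard construction. Replace each arc $e=(v,w)$ by a node $x_e$ of supply $u(e)$, an arc $(x_e,w)$ of gain $\gamma(e)$ and cost $c(e)$, and an arc $(x_e,v)$ of gain 1 and cost 0. The source has supply 0. The supply of any other original node is minus the sum of its demand and its outgoing capacities. The new network is acyclic and has $O(m)$ nodes and arcs.

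A flow $g$ that meets the demands gives a feasible flow with $f(x_e,w)=g(e)$ and $f(x_e,v)=u(e)-g(e)$. Conversely, if $f$ is feasible, then $g(e)=f(x_e,w)$ respects the capacities and delivers at least the demand at every node other than $s$.

Any surplus can be removed in $O(m^2)$ time by generalized flow decomposition [8]. This writes $g$ as a sum of nonnegative elementary flows, each of which delivers to at most one node and draws only on $s$. Scaling these down makes conservation exact without raising the cost. Grouping them by sink gives the flow of each commodity.

### 2.2. Prices and relabeling

A *price vector* is a vector $y\ge0$ with $\gamma(v,w)y(w)\le y(v)$ on every arc. An arc is *tight* if equality holds. Price vectors are closed under addition, positive scaling, and coordinatewise maximum $\vee$ and minimum $\wedge$. For all vectors $y$ and $f$,
$$b\cdot y=\sum_v y(v)\,\mathrm{ex}_f(v)+\sum_{(v,w)}f(v,w)\big(y(v)-\gamma(v,w)y(w)\big).\tag{1}$$
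By Farkas' lemma, $b$ is feasible if and only if $b\cdot y\ge0$ for every price vector $y$.

Every supply network below comes with a positive price vector. In an acyclic network, one is found in linear time. By continuity, positive price vectors suffice in the feasibility criterion. Call a node set $Z$ *closed* if no arc enters it. Setting a price vector to zero outside a closed set gives another price vector.

To *relabel* by a positive price vector $y$, measure flow at $v$ in units of $1/y(v)$. Supplies become $b(v)y(v)$, gains become $\gamma(v,w)y(w)/y(v)$, and costs become $c(v,w)/y(v)$. The result is *lossy*, meaning that no gain exceeds one. In a lossy network, $\ell(e)=1-\gamma(e)$ is the *loss* of $e$.

Let $\Gamma(v,w)$ be the highest gain of a path from $v$ to $w$, with $\Gamma(v,v)=1$ and $\Gamma(v,w)=0$ if there is no path. Every price vector satisfies $\Gamma(v,w)y(w)\le y(v)$.

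### 2.3. Subroutines

**Procedure 1 ([2, 26]).** *An ordinary minimum cost flow problem with $O(m)$ arcs and integer data bounded by $W$ can be solved deterministically in $m^{1+o(1)}\log^2W$ time [2], or in $m\log^{O(1)}(mW)$ expected time [26].*

We include optimal potentials in the time $\mathcal T(m)\ge m$. They are shortest path distances in the residual network. A second call finds them by sending one unit from a new root to every node.

**Procedure 2 (Orlin [17]; Edmonds and Karp [6]).** *An ordinary minimum cost flow problem with arbitrary data can be solved in $\tilde O(m^2)$ time. If it is uncapacitated with nonnegative costs, and only $q$ supplies are nonzero, all multiples of $\Delta$ bounded by $U\ge2\Delta$, then an optimal flow and potentials can be found with $O(q\log(U/\Delta))$ runs of Dijkstra's algorithm.*

The second bound is that of excess scaling. Only the $q$ given nodes are ever out of balance, so each phase has $O(q)$ augmentations. That algorithm only adds, subtracts and compares costs. It can therefore handle the costs $-\log\gamma$ by working with the gains themselves.

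**Procedure 3 (Jiang, Kapralov, Li and Sidford [11]).** *Let $A$ have $O(m)$ rows and columns and at most two nonzeros per column. Let $X$ be a box with sides of length at least one, and let all data be bounded by $W$ in absolute value. A point of $X$ minimizing $c\cdot x+\sum_i(Ax+a)_i^-$ to within $1/W$ can be found with high probability in $\tilde O(m^{1.5}\log^{O(1)}W)$ time.*

Theorem 1.2 of [11] is stated for feasible linear programs with box constraints and equations of this sparsity. It allows an error $\delta$ in the objective and in each equation. Its time is polylogarithmic in $1/\delta$, the data, the reciprocals of the nonzero entries of $A$, and the aspect ratio of the box. To obtain the form above, round the data to multiples of $(mW)^{-O(1)}$, rounding the box inward, and add two bounded slack variables per row.

Every rounding in this paper has a short result and is done by binary search.

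## 3. Generalized maximum concurrent flow

In this section we solve the following *threshold problem*. We are given supply vectors $b^0\ge b^1$ with $b^0$ feasible. Writing $b^\theta=(1-\theta)b^0+\theta b^1$, we seek the largest $\theta^*\in[0,1]$ for which $b^{\theta^*}$ is feasible. We repeatedly find a value of $\theta$ at which $b^\theta$ is barely feasible, and use it to contract arcs.

Here and in Sect. 4.1, $m\ge n\ge2$ are fixed upper bounds on the numbers of arcs and nodes of the supply network. Set
$$\rho=20mn,\qquad L=\lceil\log_2n\rceil,\qquad \eta=\tfrac12\rho^{-L-1}.$$
Note that $\log\eta^{-1}=O(\log^2m)$.

### 3.1. Approximate prices in lossy networks

**Lemma 1.** *In a lossy network, let $|a(v)|\le2$ for all $v$. In $\tilde O(\mathcal T(m))$ time we can find a positive price vector $p\le1$ that minimizes $a\cdot p$ to within $\eta/8$ over all price vectors bounded by 1.*

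*Proof.* Let $\zeta$ be a small grid size. We first show how to minimize $a\cdot y$, to within $O(n^2\zeta)$, over the price vectors in a box $[p/2,p]$, where $p\le1$ is a positive price vector.

Let $y$ be the current point of the box, initially $p$. Let $\ell$ be the losses after relabeling by $y$. Consider the system
$$\pi(w)-\pi(v)\le\ell(v,w)/2\ \text{ for all arcs},\qquad \frac{p}{2y}-1\le\pi\le\frac py-1.\tag{2}$$
If $\pi$ satisfies (2), then $1+\pi\ge1/2$, and so
$$(1-\ell(v,w))(1+\pi(w))\le(1-\ell(v,w))(1+\pi(v))+\ell(v,w)/2\le1+\pi(v).$$
Hence $(1+\pi)y$ is a price vector in the box.

Conversely, let $\phi y$ be optimal in the box. Then $\phi\le2$ and $\phi(w)-\phi(v)\le\ell(v,w)\phi(w)\le2\ell(v,w)$. So $\pi=(\phi-1)/4$ satisfies (2). Minimizing $\sum_v a(v)y(v)\pi(v)$ subject to (2) therefore removes at least a quarter of the error.

With an extra node $o$ and $\pi(o)=0$, system (2) consists of difference constraints with nonnegative right-hand sides. Round these, and the objective coefficients, down to multiples of $\zeta$. Every solution $\pi$ of (2) is within $n\zeta$ of a solution of the rounded system in each coordinate. To see this, take $\min_v\{\pi(v)+\mathrm{dist}(v,\cdot)\}$ for the rounded lengths and subtract its value at $o$.

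The rounded problem is the dual of an ordinary minimum cost flow problem. One call to Procedure 1 thus multiplies the error by at most $3/4$ and adds $O(n^2\zeta)$. After $O(\log\zeta^{-1})$ calls the error is $O(n^2\zeta)$.

Now let $P_i$ be the set of price vectors with all entries in $[2^{-i},1]$. The set $P_0$ consists of the all-ones vector. Suppose that $p\in P_i$ is within $\xi$ of the optimum over $P_i$, and let $y$ be optimal over $P_{i+1}$. Put $y'=y\wedge p$ and $y''=y'\vee(p/2)$. Both $y\vee p$ and $2y'\wedge p$ lie in $P_i$, so
$$a\cdot y'=a\cdot y+a\cdot p-a\cdot(y\vee p)\le a\cdot y+\xi,$$
$$a\cdot y''=a\cdot y'+\tfrac12\big(a\cdot p-a\cdot(2y'\wedge p)\big)\le a\cdot y'+\xi/2 .$$
Since $y''\in[p/2,p]$, minimizing over this box gives a point of $P_{i+1}$ with error at most $1.5\,\xi+O(n^2\zeta)$.

Replacing any price vector $y\le 1$ by $y\vee2^{-i}$ changes the objective by at most $2n2^{-i}$. So $O(\log(n/\eta))$ stages suffice, with $\zeta=(\eta/n)^{O(1)}$. □

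### 3.2. Testing a supply vector

For a supply vector $b$, let
$$\mu_b(w)=\max_v|b(v)|\,\Gamma(v,w).$$
One run of Dijkstra's algorithm in the relabeled network computes $\mu_b$. A *scale* for $b$ is a vector $\mu$ with $\mu_b\le\mu\le2\mu_b$ and $\mu(w)\ge\gamma(v,w)\mu(v)$ on every arc. In particular, $\mu_b$ is a scale.

The nodes where $\mu$ vanishes form a closed set with zero supplies. We call $b$ *singular* if this set is nonempty. The *normalized network* is obtained by dropping these nodes and relabeling by $1/\mu$. It is lossy, and its supplies $\beta=b/\mu$ lie in $[-1,1]$. Its *shortfall* is
$$\sigma=\max\Big\{\sum_v(\eta-\beta(v))p(v)\ :\ p\text{ a price vector},\ p\le1\Big\}.$$

To *test* $b$, we apply Lemma 1 to this problem. The test is *high* if the value found is at least $\eta/4$, and *low* otherwise. A low test implies $\sigma<3\eta/8$.

**Lemma 2.** *If $\sigma<\eta$, then $b$ is feasible. If the test is high and $b$ is not singular, then it yields a positive price vector $y$ with*
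$$b\cdot y\le2n\eta\max_v|b(v)|y(v).\tag{3}$$

*Proof.* A price vector $p$ of the normalized network with largest entry 1 has $\beta\cdot p\ge\eta-\sigma$. This proves the first claim.

For the second, let $p$ be the vector found and let $y=p/\mu$. If $p$ is largest at $w$, then $b\cdot y=\beta\cdot p<n\eta\,p(w)$. Some node $v$ has $|b(v)|\Gamma(v,w)\ge\mu(w)/2$. Then $|b(v)|y(v)\ge|b(v)|\Gamma(v,w)y(w)\ge p(w)/2$. □

**Lemma 3.** *Suppose that two networks on the same graph have gains in $[0,1]$ and supplies in $[-1,1]$, and that corresponding data differ by at most $\zeta$. Then their shortfalls differ by at most $3n^2\zeta$.*

*Proof.* Let $p\le1$ be a price vector of the first network. Let $\Gamma'$ denote highest gains in the second. Then $p'(v)=\max_w\Gamma'(v,w)p(w)$ is a price vector of the second network. The gain of a simple path changes by at most $n\zeta$, so $p\le p'\le\min\{1,p+n\zeta\}$. The two objective values differ by at most $2n^2\zeta+n\zeta$. □

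### 3.3. Contraction

Let $z$ be a positive price vector, and partition the nodes into groups. To *contract* the groups, relabel by $z$, merge each group into one node, add up its supplies, and discard loops. The price vectors of the contracted network correspond to the original price vectors that are proportional to $z$ on each group, and this correspondence preserves $b\cdot y$. In particular, $z$ gives a positive price vector of the contracted network, and feasible supply vectors stay feasible.

The next lemma gives a converse. Its running time is proportional to the number of nodes that it eliminates.

**Lemma 4.** *Let $b\neq0$ be feasible, and let $y$ be a positive price vector satisfying (3). For some $K\ge1$, we can find in $\tilde O(Km)$ time a contraction that eliminates $K$ nodes and keeps every infeasible $b'\le b$ infeasible.*

*Proof.* Relabel by a multiple of $y$. The network is now lossy, with $\max_v|b(v)|=1$ and $\sum_vb(v)\le2n\eta$.

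Let $N_j$ be the number of nodes with $|b(v)|\ge\rho^{-j}$. Since $N_0\ge1$ and $N_{L+1}\le n$, some $j\le L$ has $N_{j+1}\le2N_j$. Put $\Delta=\rho^{-j-1}$, so that $\sum_vb(v)\le n\Delta$. Round $b$ toward zero to a vector $\bar b$ of multiples of $\Delta$. It has $N_{j+1}$ nonzero entries.

*A flow on tight arcs.* Add a node $o$ with supply $-\sum_v\bar b(v)$. For each $v$, add an arc $(v,o)$ of gain 1 and an arc $(o,v)$ of gain $1/2$. Solve the ordinary minimum cost flow problem with supplies $\bar b$ and costs $-\log\gamma$. By Procedure 2, this takes $\tilde O(N_{j+1}m)$ time.

In multiplicative form, the optimal potentials are a price vector $z$ with $z(o)=1$, and therefore $1\le z\le2$. Let $f$ be the optimal flow on the original arcs. It uses only arcs that are tight for $z$. Put $a=\bar b+\mathrm{net}_f$. By complementary slackness, $z(v)=1$ where $a(v)>0$, and $z(v)=2$ where $a(v)<0$.

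Let $P=\sum_v a(v)^+$ and $Q=\sum_v a(v)^-$. Then $P-Q=\sum_v\bar b(v)\le2n\Delta$. A tight arc $(v,w)$ has $z(w)\ge z(v)$, so $z\cdot\mathrm{net}_f\ge0$. Feasibility of $b$ gives
$$0\le b\cdot z\le\bar b\cdot z+2n\Delta\le a\cdot z+2n\Delta=P-2Q+2n\Delta .$$
Hence $P=2(P-Q)-(P-2Q)\le6n\Delta$. Since $\mathrm{ex}_f\le a+\Delta$, we obtain
$$\sum_vz(v)\,\mathrm{ex}_f(v)^+\le\Xi:=8n\Delta.\tag{4}$$
By (1), $\sum_v z(v)\,\mathrm{ex}_f(v)=b\cdot z\ge0$. So the negative parts obey the same bound.

*The contraction.* Call an arc $(v,w)$ *abundant* if $z(v)f(v,w)>\Xi$. Using $z$, contract the connected components of the abundant arcs, ignoring directions. A node that meets no abundant arc has
$$|b(v)|\le|b(v)|z(v)\le(m+1)\Xi<\rho\Delta=\rho^{-j}.$$
So at least $N_j$ nodes meet abundant arcs. We eliminate $K\ge N_j/2\ge N_{j+1}/4$ nodes, which proves the time bound.

*Correctness.* Let $b'\le b$ be infeasible. Choose a positive price vector $\phi z$ with $b'\cdot(\phi z)<0$. Let $\phi_1<\phi_2<\cdots$ be the values of $\phi$, and let $S_i=\{v:\phi(v)\le\phi_i\}$.

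An arc $(v,w)$ that is tight for $z$ has $\phi(w)\le\phi(v)$. So no flow of $f$ leaves $S_i$. If an abundant arc enters $S_i$, then (4) and identity (1), applied to the restriction of $z$ to $S_i$, give
$$\sum_{v\in S_i}b'(v)z(v)\le\sum_{v\in S_i}b(v)z(v)<0 .$$
For every such $i$, add $\phi_{i+1}-\phi_i$ to $\phi$ on $S_i$. The result $\phi'$ satisfies $b'\cdot(\phi'z)<0$, and it is equal at the two ends of each abundant arc.

It remains to check that $\phi'z$ is a price vector. The change preserves the weak order of the values, decreases no value, and widens no difference. Consider an arc $(v,w)$. If $\phi(w)\le\phi(v)$, then $\phi'(w)\le\phi'(v)$, and its constraint follows from the one for $z$. Otherwise $\phi'(w)/\phi'(v)\le\phi(w)/\phi(v)$, and its constraint follows from the one for $\phi z$.

Thus $b'$ is infeasible in the contracted network. □

### 3.4. An exact algorithm

We apply the words feasible, singular, low and high to $\theta$ when they hold for $b^\theta$. Figure 2 shows the algorithm.

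```
Threshold(b⁰, b¹)
repeat
    delete the nodes that cannot be reached from a node
        where b⁰ or b¹ is nonzero
    if 1 is low, return 1
    if 0 is high, θ ← 0; otherwise find θ by Lemma 5
    if θ is singular, return θ
    contract by Lemma 4, applied to b^θ
```
**Fig. 2.** Algorithm for the threshold problem

The deleted nodes form a closed set with zero supplies. By (1), no feasible flow leaves such a set, so the deletion does not affect feasibility.

After the deletion, a feasible singular $\theta$ equals $\theta^*$. Indeed, the closed set where $\mu_{b^\theta}$ vanishes contains a node at which $b^0$ or $b^1$ is nonzero. That node has zero supply at $\theta$, so its supply is strictly decreasing. For any larger parameter, the set has a negative supply and no positive one, and the parameter is infeasible.

**Lemma 5.** *If 0 is low and 1 is high, then in $\tilde O(\mathcal T(m))$ time we can find a feasible $\theta$ that is singular or high.*

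*Proof.* Sort 0, 1 and the at most $n$ points at which a nonconstant supply vanishes. Binary search, keeping a low left end and a high right end, gives consecutive points $\theta_1$ (low) and $\theta_2$ (high). These tests use the scales $\mu_{b^\theta}$. If $\theta_1$ is singular, return it.

Otherwise, let $\mu^\theta$ interpolate linearly between the scales at $\theta_1$ and $\theta_2$. Each $|b^\theta(v)|$ is a nonnegative affine function on this interval. It follows that $\mu_{b^\theta}\le\mu^\theta\le2\mu_{b^\theta}$, so $\mu^\theta$ is a scale. It is positive for $\theta<\theta_2$, and we use it in all further tests.

Each normalized gain and supply is now a bounded ratio of affine functions of $\theta$. It is therefore monotone and has a limit at $\theta_2$. For each of these functions, keep an interval containing its values on the current search interval, initially $[-1,1]$.

In one stage, compute for each function the point, if any, at which it crosses the middle of its interval. Then binary search among these points, again keeping a low left end and a high right end. A stage uses $O(\log m)$ tests and halves all the intervals.

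After $O(\log(n/\eta))$ stages we have a low $\theta'$ and a high $\theta''$ whose data differ by at most $\eta/(6n^2)$. By Lemma 3, the shortfall at $\theta''$ is less than $3\eta/8+\eta/2<\eta$. So $\theta''$ is feasible by Lemma 2.

If $\theta''=\theta_2$ is singular, Lemma 3 applies to the limiting data. In the limit, arcs from dropped nodes to the other nodes have gain zero. A price vector of the tested network then extends by zeros, so its shortfall obeys the same bound. □

**Theorem 1.** *In a supply network with a given positive price vector, the threshold problem can be solved exactly in $\tilde O(n\mathcal T(m))$ time.*

*Proof.* Each contraction is made at a feasible, high and nonsingular $\theta$, so Lemmas 2 and 4 apply. Since $b^{\theta'}\le b^\theta$ for $\theta'\ge\theta$, the contraction preserves $\theta^*$. We have seen that both stopping rules are correct. There are at most $n$ rounds, and all contractions together take $\tilde O(nm)$ time. □

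Taking $b^0=b^+$ and $b^1=b$ decides whether an arbitrary $b$ is feasible. The algorithm also supplies the units of measurement that we need in Sect. 4.

**Lemma 6.** *Suppose that $b-\delta\mathbf 1$ is feasible for some $\delta>0$. In $\tilde O(n\mathcal T(m))$ time we can find a positive price vector $y$ such that $b\cdot y\le1$ and $b-r/y$ is feasible, where $r=\eta/(2n^2)$.*

*Proof.* Run the algorithm with $b^0=b^1=b$. Every nonzero price vector has $b\cdot y>0$, and this survives contraction. So no nonempty closed set has only zero supplies. No node is deleted, no parameter is singular, and the algorithm ends with a low test.

Let $\mu$ be the scale used in this test. A normalized price vector $p$ with largest entry 1 satisfies
$$\sum_v(\beta(v)-\eta/2)\,p(v)\ge\eta/2-\sigma\ge0 .$$
So the final network stays feasible when every normalized supply is lowered by $\eta/2$.

Let $y$ be the original price vector that corresponds to $1/(n\mu)$. Then $b\cdot y=\sum_v\beta(v)/n\le1$. Lowering the original supplies by $r/y$ lowers each normalized supply by at most $n^2r=\eta/2$. By Lemma 4, $b-r/y$ is feasible in the original network. □

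## 4. Generalized minimum cost flow

In Sect. 4.1 we solve a penalized problem in a lossy network, in time independent of the sizes of the individual supplies. In Sect. 4.2 we estimate $C^*$. Section 4.3 combines these results with Lemma 6.

### 4.1. A penalized problem in lossy networks

Consider a lossy supply network with $\sum_vb(v)\le1$. Define the convex function
$$F(f)=c\cdot f+\sum_v\mathrm{ex}_f(v)^- .$$
Let $f^*$ minimize $F$ over $f\ge0$, and assume $F(f^*)\le1$. Given $0<\xi\le1/2$, we seek $f\ge0$ with $F(f)\le F(f^*)+\xi$. Removing flow from an arc of cost greater than 1 lowers $F$, so we delete such arcs.

By (1), $\ell\cdot f=\sum_vb(v)-\sum_v\mathrm{ex}_f(v)$. Also $\mathrm{ex}_f\le b+\mathrm{net}_f$ for $f\ge0$. So every $f\ge0$ with $F(f)\le3$ satisfies
$$(c+\ell)\cdot f\le1+F(f)\le4,\qquad\|b+\mathrm{net}_f\|_1\le7,\qquad\|\mathrm{ex}_f\|_1\le7.\tag{5}$$

We start by minimizing $(c+\ell)\cdot f+\sum_v(b(v)+\mathrm{net}_f(v))^-$ over $f\ge0$ with Procedure 2. This function is an upper bound on $F$, and its value at $f^*$ is at most 3. So the starting flow has $F(f)\le3$. We improve it in rounds, discarding any round that would raise $F$.

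Let $\zeta$ be the largest power of $1/2$ that is at most $\xi/(44n)$. Set
$$q=2\log_2\zeta^{-1}+7,\qquad\Theta=192\,n^2q/\zeta^2 .$$

**4.1.1. Clusters.** Fix the current flow $f$. The *heavy graph* contains each arc with $c(e)+\ell(e)\le8/\Theta$. It also contains the reversal of each arc with $f(e)\ge\Theta$. By (5), arcs of the second kind have $c(e)+\ell(e)\le8/\Theta$ as well. The *clusters* are the strongly connected components of the heavy graph.

A *circulation* of a cluster $S$ is a vector $\chi$, supported on the arcs inside $S$, with $\mathrm{net}_\chi=0$ and $f+\chi\ge0$. Flow can be moved within a cluster almost for free. So what matters about $\chi$ is its cost $c\cdot\chi$ and its total loss $\ell\cdot\chi$. A few circulations capture this trade-off up to a factor of two.

**Lemma 7.** *With $O(q^2)$ calls to Procedure 2 on a cluster $S$, we can find a set $\mathcal X_S$ of at most $q$ circulations, each with $(c+\ell)\cdot|\chi|\le8/\zeta$, that has the following property. For every circulation $\chi^*$ of $S$ with $\ell\cdot\chi^*\le8$, some convex combination $\bar\chi$ of $\mathcal X_S$ satisfies*
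$$c\cdot(\bar\chi-\chi^*/2)+\big(\ell\cdot(\bar\chi-\chi^*/2)\big)^+\le9\zeta.\tag{6}$$

*Proof.* For $\pi$ in the grid $\{\zeta,2\zeta,\dots,1\}$, let $\chi_\pi$ be a circulation minimizing $(c+\pi\ell)\cdot\chi$. Let $-\psi(\pi)$ be the minimum. Finding $\chi_\pi$ is an ordinary minimum cost flow problem.

By (5), $0\le\psi\le4$. Moreover,
$$\zeta(c+\ell)\cdot(f+\chi_\pi)\le(c+\pi\ell)\cdot(f+\chi_\pi)\le4,$$
which gives $(c+\ell)\cdot|\chi_\pi|\le8/\zeta$.

The function $\psi$ is convex, and $-\ell\cdot\chi_\pi$ is a subgradient at $\pi$. Call it the *slope*. For each level $a=2^i\zeta\le4$ with $i\ge0$, select the following grid points when they exist:

- the smallest one with nonnegative slope and $\psi\ge a$;
- the largest one with negative slope and $\psi\ge a$.

Both conditions are monotone in $\pi$, so binary search finds these points. Let $\mathcal X_S$ consist of their circulations and the zero circulation.

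For every grid point $\pi'$, some $\chi\in\mathcal X_S$ satisfies $-(c+\pi'\ell)\cdot\chi\ge\psi(\pi')/2-\zeta$. If $\psi(\pi')<\zeta$, take $\chi=0$. Otherwise choose the level with $a\le\psi(\pi')<2a$. The selected point whose slope has the same sign has a supporting line of height at least $a$ at $\pi'$, and we take its circulation. In both cases,
$$(c+\pi'\ell)\cdot(\chi-\chi^*/2)\le\zeta .$$

Now take any $\pi\in[0,1]$, and let $\pi'$ be the least grid point with $\pi'\ge\pi$. Since $\ell\cdot\chi\ge-\ell\cdot f\ge-4$, we have $\ell\cdot(\chi-\chi^*/2)\ge-8$. So the same $\chi$ satisfies $(c+\pi\ell)\cdot(\chi-\chi^*/2)\le9\zeta$. By the minimax theorem, one convex combination $\bar\chi$ satisfies this for all $\pi\in[0,1]$. That is (6). □

**4.1.2. One round.** Choose a representative $v_S$ in each cluster. We solve a *model* with three kinds of variables:

- a change $h(e)\in[-\min\{f(e),2m\Theta\},\,2m\Theta]$ for each arc;
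- a weight $\alpha_\chi\in[0,1]$ for each circulation in each $\mathcal X_S$;
- a charge $a(v)\in[-4,4]$ for each node that is not a representative.

Write $\chi_S=\sum_{\chi\in\mathcal X_S}\alpha_\chi\chi$ and $\hat\chi=\sum_S\chi_S$. The representative is charged the rest of the loss of its cluster:
$$a(v_S)=\ell\cdot\chi_S-\sum_{v\in S\setminus\{v_S\}}a(v).$$
The model minimizes
$$\Phi=c\cdot(f+h+\hat\chi)+\sum_v\big(\mathrm{ex}_{f+h}(v)-a(v)\big)^- .$$

Each variable occurs in at most two terms of the sum. By (5) and Lemma 7, all data are bounded by $(m/\xi)^{O(1)}$. So Procedure 3 solves the model to within $\zeta$.

**Lemma 8.** *The optimal value of the model is at most $\frac12(F(f)+F(f^*))+9n\zeta$.*

*Proof.* Let $D=f^*-f$. By (5), $(c+\ell)\cdot|D|\le8$ and $\|\mathrm{net}_D\|_1\le14$. Ignoring gains, decompose $D$ into paths and at most $m$ cycles that agree with $D$ in sign. The paths carry at most 7 units in total.

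A cycle that carries at least $\Theta$ units lies in the heavy graph, and hence inside one cluster. Let $\chi^*$ be the sum of these cycles, and let $\chi_S^*$ be its part in $S$. Each $\chi^*_S$ is a circulation of $S$, and $\ell\cdot|\chi^*|\le8$. The remainder satisfies $D-\chi^*\ge-f$ and $|D-\chi^*|\le m\Theta+7$ on every arc.

Set $h=(D-\chi^*)/2$. Choose the weights so that $\chi_S$ is the convex combination given by Lemma 7 for $\chi_S^*$. At each node that is not a representative, set
$$a(v)=\tfrac12\sum_{e\text{ into }v}\ell(e)\chi^*(e).$$
All these values lie within their bounds.

The quantity $\mathrm{ex}_{f+h}(v)-a(v)$ equals $\mathrm{ex}_{f+D/2}(v)$, except at $v_S$, where it is smaller by $\ell\cdot(\chi_S-\chi_S^*/2)$. By (6), $\Phi\le F(f+D/2)+9n\zeta$. Convexity of $F$ completes the proof. □

**Lemma 9.** *From a solution of the model with value $\Phi$, we can construct in $O(m(n+q))$ time a flow $f'\ge0$ with*
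$$F(f')\le F(f)+\frac{\Phi+\zeta-F(f)}{q+2}.$$

*Proof.* The true loss of $\hat\chi$ at $v$ is $a'(v)=\sum_{e\text{ into }v}\ell(e)\hat\chi(e)$. The vector $a'-a$ sums to zero on each cluster, and
$$\|a'-a\|_1\le2\,\ell\cdot|\hat\chi|+8n\le24nq/\zeta .$$
Route this imbalance along simple paths of the heavy graph, ignoring gains. This gives a vector $h'$ with $\mathrm{net}_{h'}=a'-a$. The amount routed is less than $\Theta$, so $h'\ge-f$. Also
$$(c+\ell)\cdot|h'|\le\frac{24nq}\zeta\cdot\frac{8n}\Theta=\zeta .$$
The excess of $f+h+\hat\chi+h'$ differs from $\mathrm{ex}_{f+h}-a$ only by the losses of $h'$. Hence $F(f+h+\hat\chi+h')\le\Phi+\zeta$.

Put $f'=f+(h+\hat\chi+h')/(q+2)$. It is nonnegative because $h\ge-f$, $h'\ge-f$ and $\hat\chi\ge-qf$. The stated bound follows from convexity. □

**Theorem 2.** *In a lossy supply network with $\sum_vb(v)\le1$ and $\min_{f\ge0}F(f)\le1$, a flow minimizing $F$ to within $\xi$ can be found with high probability in $\tilde O(m^2\log^{O(1)}\xi^{-1})$ time.*

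*Proof.* Let $E=F(f)-F(f^*)$. By Lemmas 8 and 9, one round replaces $E$ by at most
$$\Big(1-\frac1{2(q+2)}\Big)E+\frac{11n\zeta}{q+2}.$$
Initially $E\le3$, and $22n\zeta\le\xi/2$. So $O(q\log\xi^{-1})$ rounds suffice.

The clusters are disjoint, so Lemma 7 takes $\tilde O(q^2m^2)$ time per round in total. Each round also uses Procedure 3. We run it $q$ times and keep the best answer, so that all rounds succeed with high probability. □

### 4.2. Estimating the optimal cost

We return to the capacitated network with $m$ arcs, and convert it as in Sect. 2.1. The number $\Lambda=\sum_e\gamma(e)u(e)/d_1$ is an upper bound on $\lambda^*$. Let $b^0$ correspond to zero demands and $b^1$ to the demands $\Lambda d_j$. Theorem 1 gives $\lambda^*=\theta^*\Lambda$ in $\tilde O(m\mathcal T(m))$ time. From now on the demands are $\lambda^*d_j$.

For $C\ge0$, let $u_C(e)=\min\{u(e),C/c(e)\}$, with $u_C(e)=u(e)$ if $c(e)=0$.

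**Lemma 10.** *In $\tilde O(m\mathcal T(m))$ time we can decide whether $C^*=0$. If not, then in $\tilde O(m\mathcal T(m)\log\log M)$ time we can find a number $C$ with $C/2<C^*\le mC$.*

*Proof.* Theorem 1 decides whether the demands can be met with capacities $u_C$. If $C\ge C^*$, they can. If they can, then $C^*\le mC$. The test with $C=0$ settles the first claim.

If $C^*>0$, Cramer's rule gives $1/R_0\le C^*\le R_0$ for some $R_0=M^{m^{O(1)}}$. Binary search over the exponent $i$ in $C=2^i/(2mR_0)$ finds a value $C$ that passes while $C/2$ fails. This takes $O(\log\log R_0)=O(\log m+\log\log M)$ tests. The powers are formed by repeated squaring. □

### 4.3. The approximation scheme

**Theorem 3.** *For nonnegative costs, a full $\epsilon$-approximate solution to the single-source generalized minimum cost concurrent flow problem can be computed with high probability in*
$$\tilde O\big(m\,\mathcal T(m)\log\log M+m^2\log^{O(1)}\epsilon^{-1}\big)$$
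*time, even with flow-generating cycles. In particular, this holds for generalized minimum cost maximum flow.*

*Proof.* Apply Lemma 10. If $C^*=0$, delete the arcs of positive cost and put $C=1$. Use the capacities $u_{mC}$, which admit an optimal flow. Let $b$ be the resulting supply vector, and let $f^1$ be a feasible flow of cost $C^*$.

Write the constraints $\mathrm{ex}_f\ge0$ as equations with slack variables and right-hand side $b$. Cramer's rule gives a number $R=M^{m^{O(1)}}$ with two properties for every basis $B$. The nonzero entries of $B^{-1}b$ have absolute value at least $1/R$, and the entries of $B^{-1}\mathbf 1$ have absolute value at most $R$. Set
$$\delta=\min\Big\{\frac1{2R^2},\ \frac{\epsilon C}{4R(1+\sum_ec(e))}\Big\}.$$
A feasible flow for $b+\delta\mathbf 1$ sends at most $u_{mC}(e)+\delta$ out of $x_e$. So every such flow costs at most $2m^2C$.

*Solving the perturbed problem.* Apply Lemma 6 to $b+\delta\mathbf 1$, and relabel by the price vector found. The network is now lossy, and its perturbed supplies sum to at most 1. Some flow $f^0$ has excess at least $r$ at every node, where $\log r^{-1}=O(\log^2m)$.

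Let $\tau=\epsilon/(16m^2)$. The flow $(1-\tau)f^1+\tau f^0$ has excess at least $\tau r$ everywhere, and it costs at most $C^*+\epsilon C/8$. We need only its existence.

Lower every supply by $\tau r$, and multiply all costs by $\kappa=\tau r/(2m^2C)$. In this network,
$$\min_{f\ge0} F(f)\le\kappa(C^*+\epsilon C/8)\le1 .$$
Apply Theorem 2 with $\xi=\kappa\epsilon C/8$. Here $\log\xi^{-1}=O(\log^2m+\log\epsilon^{-1})$. We obtain a flow $f$ with
$$F(f)\le\kappa(C^*+\epsilon C/4)\le\tau r .$$
No node has a deficit greater than $\tau r$. So, in the original units, $f$ is feasible for $b+\delta\mathbf 1$ and costs at most $C^*+\epsilon C/4$.

*Removing the perturbation.* We turn $f$ into a basic solution of no greater cost. Start from the slack basis, and take in turn each nonbasic arc with positive flow. Decrease its flow, adjusting the basic variables, if this does not raise the cost. Otherwise increase its flow. Stop when some variable reaches zero, and pivot if that variable is basic.

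A variable must reach zero, because the cost is bounded below. Each step removes one positive nonbasic variable. It takes $O(m)$ time, as in the generalized network simplex method [1, Chap. 15].

The final basis satisfies $B^{-1}(b+\delta\mathbf 1)\ge0$. So every entry of $B^{-1}b$ is at least $-\delta R>-1/R$, and is therefore nonnegative. Thus $B^{-1}b$ is a feasible flow for $b$. Its cost is at most
$$C^*+\epsilon C/4+\delta R\sum_ec(e)\le C^*+\epsilon C/2 .$$
If $C^*>0$, this is at most $(1+\epsilon)C^*$. If $C^*=0$, all remaining arcs are free. Section 2.1 converts the flow into one that conserves flow exactly and delivers $\lambda^*d_j$ to each $t_j$.

The running time is the sum of those in Theorem 1, Lemmas 6 and 10, and Theorem 2, plus $O(m^2)$. □

When all costs are zero, the search in Lemma 10 is not needed, and we may take $\epsilon=1/2$. This gives the following theorem.

**Theorem 4.** *An exact solution to the single-source generalized maximum concurrent flow problem can be computed with high probability in $\tilde O(m\mathcal T(m))$ time, even with flow-generating cycles. With the solver of [2], the value $\lambda^*$ is computed deterministically in $m^{2+o(1)}$ time.*
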